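# Fixed point iterations with the exact worst-case error for nonlinear ill-posed problems with Lipschitz derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an equation $F(x)=y$ in real Hilbert spaces with data error at most $\delta$. The derivative $F'$ has Lipschitz constant $L$, and the solution satisfies $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|\le\varrho$, where $L$ and $\varrho$ are known and $\theta=L\varrho<1$. We prove that the smallest error that can be guaranteed on this class is exactly
$$\Big(\frac{2t\,\varrho\delta}{1-\theta+t^2}\Big)^{1/2},\qquad t=\tanh(t/\theta),\quad t>0 .$$
A fixed point algorithm attains it, up to any factor $1+\varepsilon$, in finitely many steps. The constant grows like $(1-\theta)^{-1/4}$ as $\theta\to1$, whereas Tikhonov regularization with the discrepancy principle cannot avoid the classical growth $(1-\theta)^{-1/2}$. We also find the exact constant for methods that do not know $\delta$, and the asymptotically exact constant under an additional source condition of known order $\nu>1/2$ and known size.

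AMS Classification. 65J15, 65J20, 47J06

## 1 Introduction

Let $F:X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We want to approximate a solution $x_*$ of
$$F(x)=y \tag{1.1}$$
from an a priori guess $\bar x$ and data $y^\delta$ with
$$\|y^\delta-y\|\le\delta . \tag{1.2}$$
We use the two standard assumptions of the theory of Tikhonov regularization:

I) $\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|$ for all $x,\tilde x\in X$.

II) $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|\le\varrho$, where $0<\theta:=L\varrho<1$.

For smoother solutions we add

III) $x_*-\bar x=(F'(x_*)^*F'(x_*))^\nu v$ with $\nu>1/2$ and $\|v\|\le E$.

Under I–II, the argument of Engl, Kunisch and Neubauer [6], see [5, Theorem 10.4], shows that a global minimizer of
$$\Phi_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2$$
with $\alpha=\delta/\varrho$ has an error of at most
$$2\sqrt{\varrho\delta/(1-\theta)} . \tag{1.3}$$
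Ramlau showed how to compute global minimizers if $F$ is also twice continuously differentiable and $\theta$ is small. His TIGRA method [14] needs $\theta\le0.241$. Our starting point is the main result of his later paper [15, Theorem 15]. There, for sufficiently small $\theta$, two fixed point iterations are combined with a decreasing sequence of parameters. The algorithm stops once the residual is at most $5\delta$, and its error is $\mathcal O(\sqrt\delta)$.

Such continuation schemes were developed further by M. Yu. Kokurin [11] and, for sparsity penalties, in [19]. For Newton-type methods the order $\delta^{2\nu/(2\nu+1)}$ is known under I–III with small $\theta$, within the range of $\nu$ allowed by the method, and also with a posteriori stopping rules [2, 8, 9]. Recent work gives explicit coefficients for Tikhonov's method applied to general smooth functionals [10], and the order $\sqrt\delta$ for an accelerated Landweber iteration under range invariance [7].

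For linear operators more than the order is known. The best error that can be guaranteed is exactly $\sqrt{\varrho\delta}$ under the source condition in II, and $E^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$ under III. Methods attaining these values are given by Melkman and Micchelli [13], Vainikko [17] and Tautenhahn [16]. To our knowledge, no corresponding result is available for the nonlinear classes above. We supply it here. Define
$$\mathcal E(\delta)=\sup_{F}\ \inf_{\mathcal R:Y\to X}\ \sup_{x_*,\,y^\delta}\ \|\mathcal R(y^\delta)-x_*\| . \tag{1.4}$$
The outer supremum runs over all $X$, $Y$, $\bar x$ and $F$ with I. The inner one runs over all $x_*$ with II and all $y^\delta$ with $\|y^\delta-F(x_*)\|\le\delta$. The map $\mathcal R$ is arbitrary and may depend on $F$ and on all constants. We write $\mathcal E_\nu(\delta)$ if III is imposed as well.

Since $\operatorname{artanh}(t)/t$ increases from $1$ to $\infty$ on $(0,1)$, there is exactly one $t\in(0,1)$ with $t=\tanh(t/\theta)$. We will prove that, for every $\delta>0$,
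$$\mathcal E(\delta)=\sqrt{\kappa\varrho\delta},\qquad \kappa=\frac{2t}{1-\theta+t^2}. \tag{1.5}$$
We will also prove that $\mathcal E_\nu(\delta)/\Delta\to1$ as $\delta\to0$, where
$$\Delta=\sqrt{\frac{1-q^2}{1-\theta^2}}\;\Big(\frac{E\,\delta^{2\nu}}{1-q}\Big)^{\frac1{2\nu+1}},\qquad q=\min\Big\{\theta,\frac1{2\nu}\Big\}. \tag{1.6}$$
Both values are attained, up to any factor $1+\varepsilon$, by a finite fixed point algorithm, the second one for small $\delta$. Thus the bound $\mathcal O(\sqrt\delta)$ of [15] is replaced by the best possible bound, for every $\theta<1$ and without a second derivative.

We always have $\kappa\le(1-\theta)^{-1/2}$. As $\theta\to1$ we have $t^2\sim3(1-\theta)$, and so $\kappa\sim\frac{\sqrt3}2(1-\theta)^{-1/2}$. Hence (1.3) exceeds the optimal error by an unbounded factor; see Table 1. For the discrepancy principle used in [14, 15] this loss really occurs (Proposition 12), and for this reason our algorithm does not enforce a residual bound.

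| $\theta$ | 0.241 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $2/\sqrt{1-\theta}$ | 2.30 | 2.83 | 6.32 | 20.00 |
| $\sqrt\kappa$ | 1.07 | 1.16 | 1.67 | 2.95 |

Table 1: The classical and the optimal factor in front of $\sqrt{\varrho\delta}$.

Optimality always refers to the worst case (1.4); an individual operator may allow a smaller error. As in the linear theory, the optimal parameters depend on $\varrho$, and under III on $\nu$ and $E$.

Section 2 contains the two inequalities behind (1.5). Sections 3 and 4 treat one fixed point iteration each, and Section 5 combines them into the algorithm and gives the main theorem. Section 6 proves the lower bounds by explicit examples.

## 2 Some results on the Lipschitz and source conditions

The usual proofs bound the nonlinear terms by means of $L\|\omega\|$. We use instead the mean norm along a segment,
$$J(w,\tilde w)=\int_0^1\|w+s(\tilde w-w)\|\,ds,\qquad w,\tilde w\in Y .$$
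This gains something because a chord of a ball runs through its interior.

**Proposition 1** *Let I hold, let $x,\tilde x\in X$ and $w,\tilde w\in Y$, and put $h=\tilde x-x$, $d=\tilde w-w$. Then*
$$\langle F'(\tilde x)^*\tilde w-F'(x)^*w,h\rangle-\langle d,F(\tilde x)-F(x)\rangle\le L\,J(w,\tilde w)\,\|h\|^2 . \tag{2.1}$$

Proof:
Put $x_s=x+sh$. The left side is $\varphi(1)-\varphi(0)$ for the Lipschitz function
$$\varphi(s)=\langle w+sd,F'(x_s)h\rangle-\langle d,F(x_s)\rangle,\qquad 0\le s\le1 .$$
We have
$$\varphi(s')-\varphi(s)=\langle w+sd,(F'(x_{s'})-F'(x_s))h\rangle+\langle d,F(x_s)-F(x_{s'})-F'(x_{s'})(x_s-x_{s'})\rangle .$$
By I, the last term is $\mathcal O(|s'-s|^2)$. Thus $\varphi'(s)\le L\|w+sd\|\,\|h\|^2$ almost everywhere, and we integrate. □

With $t$ and $\kappa$ from (1.5), set
$$c=\sqrt{1-t^2},\qquad a=\kappa\Big(1-\frac\theta{1+c}\Big),\qquad m(s)=\sqrt{c^2+t^2s^2} . \tag{2.2}$$
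Then $0<a<\kappa$. We need the integrals
$$\theta\int_0^1\frac{ds}{m}=1,\qquad \theta\int_0^1\frac{1-s}{m}\,ds=\frac a\kappa,\qquad \theta\int_0^1m\,ds=1-\frac t\kappa,\qquad \theta\int_0^1\frac{1-s^2}{m}\,ds=\frac1{\kappa t}. \tag{2.3}$$
The first holds because $\int_0^1ds/m=\operatorname{artanh}(t)/t$. The second follows from $\int_0^1s\,ds/m=(1-c)/t^2=1/(1+c)$. For the third, integrate $(sm)'=2m-c^2/m$ to get $\theta\int_0^1m\,ds=(\theta+c^2)/2$. The fourth then follows from $t^2(1-s^2)=1-m^2$.

**Proposition 2** *Let $\|\omega\|\le\varrho$, $w\in Y$ and $d=\omega-w$. Then*
$$\|d\|+\frac a\varrho\langle w,d\rangle\le\kappa\varrho\,\big(1-LJ(w,\omega)\big). \tag{2.4}$$
*If also $\|w\|\le\varrho$, then*
$$\|d\|\le2\kappa\varrho\,\big(1-LJ(w,\omega)\big). \tag{2.5}$$

Proof:
By scaling we may take $\varrho=1$ and $L=\theta$. For $0\le s\le1$,
$$\begin{aligned}\|w+sd\|^2&=\|\omega\|^2-2(1-s)\langle w,d\rangle-(1-s^2)\|d\|^2\\&\le m(s)^2-2(1-s)\langle w,d\rangle-(1-s^2)(\|d\|^2-t^2).\end{aligned}$$
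Every real $\xi$ satisfies $\xi\le m+(\xi^2-m^2)/(2m)$. Therefore
$$\|w+sd\|\le m-\frac{1-s}{m}\langle w,d\rangle-\frac{1-s^2}{2m}(\|d\|^2-t^2).$$
Integration with (2.3) gives
$$\kappa\big(1-\theta J(w,\omega)\big)\ge t+a\langle w,d\rangle+\frac{\|d\|^2-t^2}{2t}=a\langle w,d\rangle+\frac{\|d\|^2+t^2}{2t}.$$
The last fraction is at least $\|d\|$, which proves (2.4).

For (2.5), let $\bar w=(w+\omega)/2$. Apply (2.4) to the pairs $(\bar w,\omega)$ and $(\bar w,w)$ and add. The inner products cancel, and $J(\bar w,\omega)+J(\bar w,w)=2J(w,\omega)$. □

## 3 Tikhonov regularization and a fixed point iteration with bounded source element

A critical point of $\Phi_\alpha$ solves
$$x=\bar x+F'(x)^*w,\qquad \alpha w=y^\delta-F(x). \tag{3.1}$$
Eliminating $w$ gives the first iteration of [15], which contracts only for large $\alpha$. We keep $w$ as an unknown and confine it to the ball of radius $\varrho$. Primal-dual formulations of nonlinear problems are well known, see e.g. [18]. The monotonicity that results from the bound on $w$ is a form of the known weak convexity of $\varrho\|F(\cdot)-y^\delta\|$, see [4].

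Fix $M>0$ with $M\ge\|F'(\bar x)\|/(1-\theta)$, and let
$$\mathcal C=\{(x,w):\ \|x-\bar x\|\le\varrho M,\ \|w\|\le\varrho\}.$$
By I, $\|F'(x)\|\le(1-\theta)M+L\varrho M=M$ for $(x,w)\in\mathcal C$. Under II we have $\|x_*-\bar x\|\le\varrho(1-\theta)M+\theta\|x_*-\bar x\|$, so $z_*=(x_*,\omega)$ lies in $\mathcal C$.

For $\alpha>0$, give $X\times Y$ the Hilbert norm $\|(x,w)\|_\alpha^2=(1-\theta)\|x\|^2+\alpha\|w\|^2$. The projection $\Pi$ onto $\mathcal C$ consists of two radial projections and does not depend on $\alpha$. Define
$$G_\alpha(x,w)=\Big(\frac{x-\bar x-F'(x)^*w}{1-\theta},\ w+\frac{F(x)-y^\delta}{\alpha}\Big),\qquad \Lambda_\alpha=\frac2{1-\theta}+\frac M{\sqrt{(1-\theta)\alpha}} .$$
Our first fixed point operator is Korpelevich's extragradient step [12] for $G_\alpha$:
$$S_\alpha(z)=\Pi\big(z-\ell\,G_\alpha(\Pi(z-\ell\,G_\alpha(z)))\big),\qquad \ell=\frac1{2\Lambda_\alpha}. \tag{3.2}$$
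It needs two evaluations of $F$, two applications of an adjoint derivative, and no linear solve.

**Proposition 3** *Let I hold, let $\theta<1$, and let $y^\delta\in Y$ be arbitrary. For every $\alpha>0$ there is a unique $z_\alpha=(x_\alpha,w_\alpha)\in\mathcal C$ with*
$$\langle G_\alpha(z_\alpha),z-z_\alpha\rangle_\alpha\ge0\qquad\text{for all } z\in\mathcal C. \tag{3.3}$$
*It is the only fixed point of $S_\alpha$ in $\mathcal C$, and*
$$\|S_\alpha(z)-z_\alpha\|_\alpha^2\le(1-\ell)\|z-z_\alpha\|_\alpha^2\qquad (z\in\mathcal C), \tag{3.4}$$
$$\|z_{4\alpha}-z_\alpha\|_\alpha\le3\varrho\sqrt\alpha . \tag{3.5}$$

Proof:
Let $z=(x,w)$ and $\tilde z=(\tilde x,\tilde w)$ lie in $\mathcal C$, with $\tilde z-z=(h,d)$. Proposition 1 and $LJ(w,\tilde w)\le\theta$ give
$$\langle G_\alpha(\tilde z)-G_\alpha(z),\tilde z-z\rangle_\alpha\ge\big(1-LJ(w,\tilde w)\big)\|h\|^2+\alpha\|d\|^2\ge\|\tilde z-z\|_\alpha^2 . \tag{3.6}$$
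Moreover,
$$G_\alpha(\tilde z)-G_\alpha(z)=\Big(\frac{h-(F'(\tilde x)-F'(x))^*w}{1-\theta},\ d\Big)+\Big(-\frac{F'(\tilde x)^*d}{1-\theta},\ \frac{F(\tilde x)-F(x)}\alpha\Big).$$
The norms of the two terms are at most $2(1-\theta)^{-1}\|\tilde z-z\|_\alpha$ and $M((1-\theta)\alpha)^{-1/2}\|\tilde z-z\|_\alpha$. So $G_\alpha$ has Lipschitz constant $\Lambda_\alpha$ on $\mathcal C$. Consequently $z\mapsto\Pi(z-\Lambda_\alpha^{-2}G_\alpha(z))$ contracts $\mathcal C$ with factor $(1-\Lambda_\alpha^{-2})^{1/2}$. Its fixed point is the unique solution of (3.3). From (3.3) and (3.6),
$$\|\tilde z-z_\alpha\|_\alpha^2\le\langle G_\alpha(\tilde z),\tilde z-z_\alpha\rangle_\alpha\qquad(\tilde z\in\mathcal C). \tag{3.7}$$

The proof of (3.4) is the standard one. Put $\tilde z=\Pi(z-\ell G_\alpha(z))$ and $z^+=S_\alpha(z)$. The two projections give
$$\|z^+-z_\alpha\|_\alpha^2\le\|z-z_\alpha\|_\alpha^2-\|z-z^+\|_\alpha^2-2\ell\langle G_\alpha(\tilde z),z^+-z_\alpha\rangle_\alpha$$
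and $\langle z-\tilde z-\ell G_\alpha(z),z^+-\tilde z\rangle_\alpha\le0$. Expand $\|z-z^+\|_\alpha^2$ around $\tilde z$, and use (3.7) and $2\ell\Lambda_\alpha=1$. This yields
$$\begin{aligned}\|z^+-z_\alpha\|_\alpha^2-\|z-z_\alpha\|_\alpha^2&\le-\|z-\tilde z\|_\alpha^2-\|z^+-\tilde z\|_\alpha^2+\|z-\tilde z\|_\alpha\|z^+-\tilde z\|_\alpha-2\ell\|\tilde z-z_\alpha\|_\alpha^2\\&\le-\tfrac34\|z-\tilde z\|_\alpha^2-2\ell\|\tilde z-z_\alpha\|_\alpha^2 .\end{aligned}$$
As $2\ell\le1/2$, the right side is at most $-\ell\|z-z_\alpha\|_\alpha^2$. This proves (3.4), and with it the statement on fixed points.

Finally, take $\tilde z=z_{4\alpha}$ in (3.7). The right side equals
$$\langle G_{4\alpha}(z_{4\alpha}),z_{4\alpha}-z_\alpha\rangle_{4\alpha}-3\alpha\langle w_{4\alpha},w_{4\alpha}-w_\alpha\rangle .$$
The first term is nonpositive by (3.3). The second is bounded by $3\varrho\sqrt\alpha\,\|z_{4\alpha}-z_\alpha\|_\alpha$, and (3.5) follows. □

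**Theorem 4** *Let I, II and (1.2) hold. For $\delta>0$ and $\alpha_*=a\delta/\varrho$,*
$$\|x_{\alpha_*}-x_*\|\le\sqrt{\kappa\varrho\delta}. \tag{3.8}$$
*For all $\delta\ge0$ and $\alpha>0$,*
$$\|x_\alpha-x_*\|^2\le2\kappa\varrho\delta+\frac{\alpha\varrho^2}{4(1-\theta)} . \tag{3.9}$$

Proof:
Put $d=\omega-w_\alpha$ and $J=J(w_\alpha,\omega)$. By II, the first component of $G_\alpha(z_*)$ vanishes. The first inequality in (3.6), together with (3.3), therefore gives
$$(1-LJ)\|x_*-x_\alpha\|^2+\alpha\|d\|^2\le\langle G_\alpha(z_*),z_*-z_\alpha\rangle_\alpha=\langle\alpha\omega+y-y^\delta,d\rangle .$$
Hence
$$(1-LJ)\|x_*-x_\alpha\|^2\le\delta\|d\|+\alpha\langle w_\alpha,d\rangle . \tag{3.10}$$
For $\alpha=\alpha_*$ the right side is at most $\kappa\varrho\delta(1-LJ)$ by (2.4). Division by $1-LJ\ge1-\theta>0$ proves (3.8). For (3.9), insert (2.5) and $\langle w_\alpha,\omega-w_\alpha\rangle\le\varrho^2/4$ into (3.10). □

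We remark that $x_\alpha$ is still a Tikhonov minimizer, although possibly for a larger parameter. Testing (3.3) with $(\bar x+F'(x_\alpha)^*w_\alpha,w_\alpha)\in\mathcal C$ gives $x_\alpha=\bar x+F'(x_\alpha)^*w_\alpha$. Varying $w$ gives $y^\delta-F(x_\alpha)=\alpha'w_\alpha$ for some $\alpha'\ge\alpha$. Expanding the squares and using I, we get
$$\Phi_{\alpha'}(x_\alpha+h)-\Phi_{\alpha'}(x_\alpha)\ge\alpha'(1-\theta)\|h\|^2\qquad(h\in X).$$
So the constraint on $w$ acts as an a posteriori parameter choice.

## 4 A fixed point iteration for smoother solutions

In this section I–III and (1.2) hold with $\delta>0$. With $q$ and $\Delta$ from (1.6), put
$$p=2\nu,\qquad \mu=p(1-q),\qquad b=\Big(\frac{E\delta^p}{1-q}\Big)^{\frac1{p+1}},\qquad \sigma=\frac\delta b,\qquad \beta=\frac{1+\mu}{\mu}\,\sigma^2 . \tag{4.1}$$
These numbers satisfy
$$\sigma b=\delta,\qquad E\sigma^p=(1-q)b,\qquad (1-\theta^2)\Delta^2=(1-q^2)b^2 . \tag{4.2}$$
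We use the filter $g(\lambda)=1/\max\{\lambda,\beta\}$ from the linear optimality theory [16, 17], with residual function $r(\lambda)=1-\lambda g(\lambda)=(1-\lambda/\beta)_+$. The second operator is the corresponding Gauss–Newton step, of the type studied in [2, 9]:
$$T(x)=\bar x+g(A^*A)A^*\big(y^\delta-F(x)+A(x-\bar x)\big),\qquad A=F'(x). \tag{4.3}$$
We do not claim that $T$ is a contraction. It will be enough to estimate $\|T(x)-x_*\|$ in terms of $\|x-x_*\|$. We begin with a linear estimate.

**Proposition 5** *For every bounded linear $A:X\to Y$ and all $h,\tilde v\in X$, $\xi\in Y$,*
$$\big\|r(A^*A)\big(h+(A^*A)^\nu\tilde v\big)+g(A^*A)A^*\xi\big\|^2\le\frac1{1+\mu}\Big(\frac{\|h\|^2}q+\frac{\sigma^{2p}\|\tilde v\|^2}{1-q}+\frac{\mu\|\xi\|^2}{\sigma^2}\Big). \tag{4.4}$$

Proof:
We first show that
$$\psi(s):=(1+\mu-\mu s)\big(q+(1-q)s^p\big)\le1\qquad(s\ge0).$$
We have $\psi(1)=1$, $\psi'(1)=0$ and $\psi(0)=1-(1-q)(1-pq)\le1$. Further,
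$$\psi''(s)=\mu s^{p-2}\big((p-1)(1+\mu)-(p+1)\mu s\big).$$
Since $\mu\ge p-1$, the sign change occurs at some $s_1\in(0,1)$. On $[s_1,\infty)$ the function $\psi$ is concave, so it is at most $\psi(1)=1$ there. On $[0,s_1]$ it is convex, so it is bounded by its values at the endpoints.

Now consider the row operator $W:X\times X\times Y\to X$,
$$W=\sqrt{1+\mu}\,\Big(\sqrt q\;r(A^*A),\ \ \sqrt{1-q}\;\sigma^{-p}r(A^*A)(A^*A)^\nu,\ \ \sigma\mu^{-1/2}g(A^*A)A^*\Big).$$
Inequality (4.4) says that $\|W\|\le1$. The operator $WW^*$ is a function of $A^*A$. For $\lambda\le\beta$ this function equals $r(\lambda)\psi(\lambda/\sigma^2)+\lambda/\beta\le1$. For $\lambda>\beta$ it equals $\beta/\lambda\le1$. □

Next we transfer the source conditions from $A_*=F'(x_*)$ to a nearby operator. Write $u=x_*-\bar x$.

**Proposition 6** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $\nu$, with the following property. If $n:=\|A-A_*\|\le\eta\sqrt\beta$, then there are $h,\tilde v\in X$ with $\|h\|\le\varrho n$, $\|\tilde v\|\le E$ and*
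$$\big\|r(A^*A)\big(u-h-(A^*A)^\nu\tilde v\big)\big\|\le\varepsilon\,(\varrho n+E\beta^\nu). \tag{4.5}$$

Proof:
Let $K=1+1/\varepsilon$. Let $Q$ and $P$ be the spectral projections of $A^*A$ and $AA^*$ for $[0,\beta]$. Let $Q_*$ and $P_*$ be those of $A_*^*A_*$ and $A_*A_*^*$ for $(K^2\beta,\infty)$. Set
$$h=(A_*-A)^*P_*\omega,\qquad \tilde v=(I-Q_*)v,\qquad f(\lambda)=\min\{\lambda,K^2\beta\}^\nu .$$
Using II for $Q_*u$ and III for $(I-Q_*)u$, we get $u=h+A^*P_*\omega+f(A_*^*A_*)\tilde v$. Since $r(\lambda)f(\lambda)=r(\lambda)\lambda^\nu$, the vector in (4.5) equals
$$r(A^*A)A^*PP_*\omega+r(A^*A)\big(f(A_*^*A_*)-f(A^*A)\big)\tilde v . \tag{4.6}$$

For the first term we argue as in Wedin's perturbation theorem [20]:
$$K\sqrt\beta\,\|P_*P\|\le\|A_*^*P_*P\|=\|Q_*A_*^*P\|\le n+\|Q_*QA^*\|\le n+\sqrt\beta\,\|Q_*Q\| .$$
In the same way, $K\sqrt\beta\,\|Q_*Q\|\le n+\sqrt\beta\,\|P_*P\|$. Thus $\sqrt\beta\,\|PP_*\|\le n/(K-1)=\varepsilon n$. The first term in (4.6) therefore has norm at most $\varepsilon\varrho n$.

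For the second term, put $B=\beta(A^*A+\beta I)^{-1}$ and $B_*=\beta(A_*^*A_*+\beta I)^{-1}$. Then
$$B-B_*=\beta^{-1}B\big(A^*(A_*-A)+(A_*-A)^*A_*\big)B_* .$$
As $\|BA^*\|$ and $\|A_*B_*\|$ are at most $\sqrt\beta/2$, we obtain $\|B-B_*\|\le n/\sqrt\beta\le\eta$. Now $f(A^*A)=\beta^\nu\chi(B)$ and $f(A_*^*A_*)=\beta^\nu\chi(B_*)$, where $\chi(s)=\min\{1/s-1,K^2\}^\nu$ extends continuously to $[0,1]$.

Approximate $\chi$ within $\varepsilon/3$ by a polynomial, and use $\|B^j-B_*^j\|\le j\eta$. This gives $\|\chi(B)-\chi(B_*)\|\le\varepsilon$ for a sufficiently small $\eta=\eta(\varepsilon,\nu)$. So the second term has norm at most $\varepsilon E\beta^\nu$. □

**Theorem 7** *Let I–III and (1.2) hold, and put $\gamma=\theta^2/(q(1+\mu))$. Then $0<\gamma\le\theta$. For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\nu,\theta)>0$ such that $L\|x-x_*\|\le\eta\sqrt\beta$ implies*
$$\|T(x)-x_*\|^2\le(1+\varepsilon)\big(\gamma\|x-x_*\|^2+(1-\gamma)\Delta^2\big). \tag{4.7}$$

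Proof:
If $q=\theta$, then $\gamma=\theta/(1+\mu)$ and $\Delta=b$. If $q=1/p$, then $1+\mu=p$ and $\gamma=\theta^2$. In both cases $0<\gamma\le\theta$ and, by (4.2),
$$\frac{1-q+\mu}{1+\mu}\,b^2=(1-\gamma)\Delta^2 . \tag{4.8}$$
Let $e=\|x-x_*\|$ and $A=F'(x)$. From (4.3),
$$x_*-T(x)=r(A^*A)u+g(A^*A)A^*(y-y^\delta)-g(A^*A)A^*\big(y-F(x)-A(x_*-x)\big).$$
Since $\|g(A^*A)A^*\|\le\beta^{-1/2}$, the last term has norm at most $Le^2/(2\sqrt\beta)\le\eta e/2$.

Apply Proposition 6 with a tolerance $\varepsilon_1$, and take $\eta\le\varepsilon_1$. Here $\varrho n\le\theta e$. For $\|h\|\le\theta e$, $\|\tilde v\|\le E$ and $\|\xi\|\le\delta$, the right side of (4.4) is at most $\gamma e^2+(1-\gamma)\Delta^2$, by (4.2) and (4.8). Hence
$$\|T(x)-x_*\|\le\sqrt{\gamma e^2+(1-\gamma)\Delta^2}+\varepsilon_1(2e+E\beta^\nu).$$
We have $E\beta^\nu\le(1+1/\mu)^\nu\Delta$ and $0<\gamma<1$. So $2e+E\beta^\nu$ is bounded by the square root times a constant that depends only on $\nu$ and $\theta$. A sufficiently small $\varepsilon_1$ gives (4.7). □

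## 5 A fixed point based algorithm with optimal error

As in [14, 15], we approach the final parameter through a geometric sequence and start each stage from the previous result.

- given $y^\delta$, $\delta>0$, $\bar x$, $L$, $\varrho$, $M$ and $\varepsilon\in(0,1]$
- set $\alpha_*=a\delta/\varrho$, and let $n\ge0$ be the least integer with $4^n\alpha_*\ge M^2$
- set $z=(\bar x,0)$
- for $k=0,\dots,n$
  - set $\alpha_k=4^{n-k}\alpha_*$ and $N_k=\big\lceil4\Lambda_{\alpha_k}\ln\big(5/(\varepsilon\sqrt{1-\theta})\big)\big\rceil$
  - replace $z$ by $S_{\alpha_k}(z)$, $N_k$ times
- let $x^{(1)}$ be the first component of $z$
- if $\nu$ and $E$ are given as well
  - let $k_*\ge0$ be the least integer with $4\kappa\varrho\delta\big(\frac{1+\theta}2\big)^{k_*}\le\varepsilon\Delta^2$
  - set $x^{(2)}=T^{k_*}(x^{(1)})$

**Proposition 8** *Let I hold and $\theta<1$. At the end of stage $k$,*
$$\|z-z_{\alpha_k}\|_{\alpha_k}\le\varepsilon\varrho\sqrt{(1-\theta)\alpha_k}. \tag{5.1}$$

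Proof:
At the start of stage $0$ we have $\|z-z_{\alpha_0}\|_{\alpha_0}^2\le\varrho^2(M^2+\alpha_0)\le2\varrho^2\alpha_0$. If (5.1) holds for $k-1$, then at the start of stage $k$, by (3.5),
$$\|z-z_{\alpha_k}\|_{\alpha_k}\le\varrho\sqrt{4\alpha_k}+3\varrho\sqrt{\alpha_k}=5\varrho\sqrt{\alpha_k}.$$
By (3.4), the $N_k$ steps multiply the distance by at most $\exp(-N_k/(4\Lambda_{\alpha_k}))\le\varepsilon\sqrt{1-\theta}/5$. □

We can now state the main result.

**Theorem 9** *Let I, II and (1.2) hold with $\delta>0$, and let $0<\varepsilon\le1$.*

*i) The first output satisfies*
$$\|x^{(1)}-x_*\|\le(1+\varepsilon)\sqrt{\kappa\varrho\delta}. \tag{5.2}$$
*For fixed $L$, $\varrho$, $M$ and $\delta\to0$, it needs $\mathcal O(\delta^{-1/2}\ln(2/\varepsilon))$ evaluations of $F$ and applications of $F'(\cdot)^*$.*

*ii) Let III hold as well. There is $\delta_0>0$, depending only on $\varepsilon,L,\varrho,\nu,E$, such that for $\delta\le\delta_0$*
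$$\|x^{(2)}-x_*\|\le(1+\varepsilon)\Delta . \tag{5.3}$$
*For fixed values of these constants, the number of applications of $T$ is $\mathcal O(\ln(1/\delta))$.*

*iii) Both bounds are optimal: $\mathcal E(\delta)=\sqrt{\kappa\varrho\delta}$ for all $\delta>0$, and $\mathcal E_\nu(\delta)/\Delta\to1$ as $\delta\to0$.*

Proof:
i) By (5.1) and $a<\kappa$,
$$\|x^{(1)}-x_{\alpha_*}\|\le\varepsilon\varrho\sqrt{\alpha_*}\le\varepsilon\sqrt{\kappa\varrho\delta}.$$
Together with (3.8) this gives (5.2). The operation count follows from $n=\mathcal O(\ln(1/\delta))$ and
$$\sum_{k=0}^n\Lambda_{\alpha_k}\le\frac{2(n+1)}{1-\theta}+\frac{2M}{\sqrt{(1-\theta)\alpha_*}} .$$

ii) Choose $\varepsilon'>0$ so small that $\gamma'=(1+\varepsilon')\gamma\le(1+\theta)/2$ and $(1+\varepsilon')(1-\gamma)\le(1+\varepsilon)(1-\gamma')$. Let $\eta$ belong to $\varepsilon'$ in Theorem 7.

Both $\sqrt\delta$ and $\Delta$ are $o(\sqrt\beta)$ as $\delta\to0$, because $\sqrt\beta$ is a constant multiple of $\delta^{1/(p+1)}$ and $p>1$. So we can choose $\delta_0$ such that
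$$D:=\max\{4\kappa\varrho\delta,\,2\Delta^2\}\le\eta^2\beta/L^2\qquad(\delta\le\delta_0).$$
Let $e_k=\|T^k(x^{(1)})-x_*\|$. By i), $e_0^2\le4\kappa\varrho\delta\le D$. If $e_k^2\le D$, Theorem 7 applies and gives
$$e_{k+1}^2\le\gamma'e_k^2+(1-\gamma')(1+\varepsilon)\Delta^2\le D .$$
The recursion therefore holds for all $k$, and
$$e_{k_*}^2\le(\gamma')^{k_*}e_0^2+(1+\varepsilon)\Delta^2\le(1+2\varepsilon)\Delta^2 .$$
This implies (5.3). The bound on $k_*$ is immediate from its definition.

iii) The upper bounds follow from (3.8) and from (5.3), since $\delta_0$ does not depend on $F$. The lower bounds are Proposition 11 below. □

The noise level is often not known. In that case the first iteration can simply be continued, at the price of a factor $\sqrt2$.

**Theorem 10** *Let I and II hold. Run the stages of the algorithm with $\varepsilon=1$ and $\alpha_k=4^{-k}M^2$ for all $k\ge0$. For every $y^\delta\in Y$, the first components of the stage results converge to a limit $\hat x$ with*
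$$\|\hat x-x_*\|\le\sqrt{2\kappa\varrho\,\|y^\delta-y\|}. \tag{5.4}$$
*There is an operator with I for which no map $y^\delta\mapsto\hat x$ satisfies (5.4) with a constant smaller than $2\kappa$, for all data and all $x_*$ with II.*

Proof:
By (3.5), $(x_{\alpha_k})$ is a Cauchy sequence. The proof of (5.1) applies unchanged, so the computed points have the same limit. Now let $\alpha=\alpha_k\to0$ in (3.9), with $\delta=\|y^\delta-y\|$. The last assertion is shown in Section 6.1. □

This is a nonlinear relative of exact penalization [3]. It does not conflict with Bakushinskii's veto [1], because it concerns only solutions that satisfy II with a known $\varrho$.

## 6 Extremal examples

Throughout this section $\bar x=0$. We first note that the restriction $\theta<1$ is necessary. For $F(x)=Lx^2/2$ on $\mathbb R$, every $x$ satisfies $x=F'(x)^*\omega$ with $\omega=1/L$, and $F(x)=F(-x)$. So the quantity (1.4) is infinite if $L\varrho\ge1$.

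### 6.1 Lower bounds for all methods

**Proposition 11** *Let $0<\theta<1$. Then $\mathcal E(\delta)\ge\sqrt{\kappa\varrho\delta}$ for every $\delta>0$, and $\liminf_{\delta\to0}\mathcal E_\nu(\delta)/\Delta\ge1$. Both statements remain true if only real analytic operators are admitted in (1.4).*

Proof:
In each case we construct two admissible solutions $x_\pm$ with $\|F(x_+)-F(x_-)\|=2\delta$. For the data $y^\delta=(F(x_+)+F(x_-))/2$, any method has an error of at least $\|x_+-x_-\|/2$ for one of them.

*The first bound.* With the notation (2.2), define the analytic curve $f:\mathbb R\to\mathbb R^2$ by
$$f(0)=0,\qquad f'(0)=(0,\,ta/\kappa),\qquad f''(s)=\frac{\theta}{m(s)}\,(c,\,ts).$$
Then $\|f''\|=\theta$, the component $f_1$ is even, and $f_2$ is odd. From (2.3),
$$f'(\pm1)=(\pm c,\,t),\qquad f_2(1)=f_2'(1)-\theta t\int_0^1\frac{s^2}{m}\,ds=\frac1\kappa .$$
Put
$$R=\sqrt{\kappa\varrho\delta},\qquad F(x)=\frac{R^2}{\varrho}\,f(x/R). \tag{6.1}$$
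Since $\|F''\|=\theta/\varrho=L$, condition I holds. The points $x_\pm=\pm R$ satisfy II with $\omega_\pm=\varrho\,(c,\pm t)$, because $F'(\pm R)^*\omega_\pm=\pm R(c^2+t^2)=\pm R$. Their images have equal first components and second components $\pm\delta$. Hence $\mathcal E(\delta)\ge R$.

*The second bound.* Fix $0<\varrho'<\varrho$ and $0<E'<E$, and put $\theta'=L\varrho'$. In this part, let $q$, $b$, $\sigma$ and $\Delta'$ be the quantities (1.6) and (4.1) formed with $\theta'$ and $E'$. In $\mathbb R^2$ let
$$h^*=\big(b,\sqrt{\Delta'^2-b^2}\big),\qquad k^*=\big(qb,\sqrt{\Delta'^2-b^2}\big).$$
By (4.2), $\|h^*\|=\Delta'$ and $\|k^*\|=\theta'\Delta'$. So there is a symmetric orthogonal matrix $U$ with $\theta'Uh^*=k^*$. For $N>0$ define $F:\mathbb R^2\times\mathbb R\to\mathbb R^2$ by
$$F(h,\zeta)=\Big(\sigma h_1,\ N\zeta+\frac L2\langle Uh,h\rangle\Big).$$
This operator satisfies I, and
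$$F'(h,\zeta)^*\omega=\big((\sigma\omega_1,0)+L\omega_2Uh,\ N\omega_2\big).$$
Take $x_\pm=(\pm h^*,N\varrho')$ and $\omega_\pm=(\pm E'\sigma^{p-1},\varrho')$. Since $E'\sigma^p=(1-q)b$, we have $x_\pm=F'(x_\pm)^*\omega_\pm$. Also $\sigma\to0$ as $\delta\to0$, so II holds for all small $\delta$, whatever the value of $N$.

Fix such a $\delta$, and let $A=F'(x_\pm)$. Then $x_\pm=(A^*A)^\nu v_\pm$ with
$$v_\pm=A^*(AA^*)^{-\nu}\omega_\pm,\qquad \|v_\pm\|=\|(AA^*)^{-(\nu-1/2)}\omega_\pm\| .$$
The matrix $AA^*$ has diagonal entries $\sigma^2$ and $N^2+L^2\Delta'^2$, and its other entries do not depend on $N$. So $(AA^*)^{-1}\to\operatorname{diag}(\sigma^{-2},0)$ as $N\to\infty$, and $\|v_\pm\|\to E'$. Thus III holds for large $N$.

The images $F(x_\pm)$ have first components $\pm\sigma b=\pm\delta$ and equal second components. Hence $\mathcal E_\nu(\delta)\ge\Delta'$ for all small $\delta$. The ratio $\Delta'/\Delta$ does not depend on $\delta$, and it tends to $1$ as $(\varrho',E')\to(\varrho,E)$. □

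The curve (6.1) also completes the proof of Theorem 10. Suppose that a map satisfies (5.4) with $C$ in place of $2\kappa$. For the data $F(R)$ it must return $R$. Applying the estimate with the same data and $x_*=-R$ gives $4R^2\le2C\varrho\delta$, that is, $C\ge2\kappa$.

The value (1.5) is also asymptotically exact for a single ill-posed operator. Let $F_j$ be the curve (6.1) for $\delta=1/j$, and define $F(x)=(F_j(x_j))_{j\ge1}$ from $\ell^2$ to $\ell^2(\mathbb N;\mathbb R^2)$. Since $F_j(0)=0$, $F_j'(0)\to0$ and $\|F_j''\|=L$, this operator satisfies I and has a compact derivative at every point. Using the coordinate $j=\lceil1/\delta\rceil$, we see that every method has a worst-case error of at least $\sqrt{\kappa\varrho/j}=(1-o(1))\sqrt{\kappa\varrho\delta}$.

### 6.2 A lower bound for the discrepancy principle

The algorithms in [14, 15] return a minimizer of some $\Phi_\alpha$ with residual at most $5\delta$. The following example shows that no analysis of such an output can reach the growth $(1-\theta)^{-1/4}$.

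**Proposition 12** *Let $0<\theta<1$, $\tau\ge1$ and $\delta>0$. There are a quadratic operator $F$, a solution $x_*$ and data $y^\delta$ with I, II and (1.2) that have the following property. For every $\alpha>0$, every critical point $x$ of $\Phi_\alpha$ with $\|y^\delta-F(x)\|\le\tau\delta$ satisfies*
$$\|x-x_*\|\ge\frac13\sqrt{\frac{\varrho\delta}{\tau(1-\theta)}} . \tag{6.2}$$

Proof:
Let $s=\sqrt{\tau\delta(1-\theta)/\varrho}$ and $N>0$. On $\mathbb R^2$ take
$$F(h,\zeta)=(sh,\ N\zeta+Lh^2/2),\qquad x_*=(0,N\varrho),\qquad y^\delta=(\delta,N^2\varrho).$$
Then I, II and (1.2) hold, with $\omega=(0,\varrho)$. For a critical point $x=(h,\zeta)$, the system (3.1) reads
$$(1-Lw_2)h=sw_1,\qquad \zeta=Nw_2,\qquad \alpha w_1=\delta-sh,\qquad \alpha w_2=N^2(\varrho-w_2)-\frac L2h^2 .$$
The last equation forces $w_2\le\varrho$. The first and third then give
$$h=\frac{s\delta}{s^2+\alpha(1-Lw_2)}\in(0,\delta/s].$$
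The residual bound implies $\alpha|w_2|\le\tau\delta$, and therefore
$$0\le N^2(\varrho-w_2)\le\tau\delta+\frac{L\delta^2}{2s^2}.$$
So we can fix $N$, independently of $\alpha$, so large that $w_2>0$ and $(1-Lw_2)/w_2\le2(1-\theta)/\varrho$. Then $\alpha(1-Lw_2)\le2s^2$. Hence $h\ge\delta/(3s)$, which is (6.2). □

For fixed $\tau$, the bound (6.2) exceeds $\mathcal E(\delta)$ by a factor of order $(1-\theta)^{-1/4}$ as $\theta\to1$.
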